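# The Label Complexity of the Bounded-Rate Abstention Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the threshold of the Bayes optimal classifier that may abstain on a fraction $\delta$ of its inputs, and ask how many label requests are needed to estimate this one number to accuracy $\varepsilon$. Existing methods for abstention read it off an estimate of the regression function, so their exponent of $1/\varepsilon$ grows linearly with the dimension $D$. We determine the optimal exponent for every dimension, Hölder exponent $\beta\le1$, *margin* exponent $\rho_0$ and *detectability* exponent $\rho_1$, and find that it is bounded in $D$. Without margin or detectability assumptions, the label complexity is $\varepsilon^{-2-2D/(\beta(D+1))}$ up to logarithms. When $\rho_0=\rho_1=\rho$ we determine it up to constants. It is $\varepsilon^{-2}$ for $\rho<1$, it is $\varepsilon^{-2}\log^2(1/\varepsilon)$ for $\rho=1$ (unless $D=\beta=1$), and it is an explicit power depending on $D/\beta$ for $\rho>1$.

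## 1 Introduction

We consider binary classification in which the classifier may withhold its decision on at most a fraction $\delta$ of the inputs. The optimal rule abstains where the regression function is within some threshold $\gamma_\delta$ of $1/2$. The number $1/2-\gamma_\delta$ is the price of abstention implied by the budget. It is the fixed cost that leads to the same rule, it bounds the error probability of every answered input, and it measures the gain from a slightly larger budget. Shekhar et al. (2019a) identify the fact that $\gamma_\delta$ is unknown as the main difference between the bounded-rate and fixed-cost settings.

This raises a question. *How many labels does it take to learn the threshold, and must one locate the abstention region to do so?* We answer it for a learner that chooses which inputs to label.

**Prior Work.** The optimal rule is due to Chow (1957), and plug-in versions were analyzed by Denis and Hebiri (2015) and Shekhar et al. (2019a). Lemma 1 of the latter estimates $\gamma_\delta$ to accuracy $\varepsilon$ from $\tilde O(\varepsilon^{-2-D/\beta})$ i.i.d. labels. The active algorithms of Shekhar et al. (2019b) refine all cells that may meet the boundary of the abstention region. At accuracy $\varepsilon$, and with a density bounded below, this takes about $\varepsilon^{-(2+D/\beta-\rho_0)}$ labels. Both papers aim at the excess risk, and neither asks whether these costs are necessary for the threshold.

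The closest results are in nested simulation, which estimates tail probabilities and quantiles of a conditional expectation (Gordy and Juneja, 2010; Broadie et al., 2011). Multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) was combined with selective refinement by Elfverson et al. (2016) and Giles and Haji-Ali (2019). The latter reach cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ under a bounded density condition. Our telescoping sum and screening rule come from this literature, and our upper bound for $\rho_0=\rho_1=1$ is essentially theirs. We know of no earlier matching lower bound. Wang et al. (2022) study quantiles in infinite-armed bandits, where arms have no geometry. Bernard et al. (2022) and Gu and Rey (2024) treat noiseless Lipschitz functions under a level-set condition.

**Contributions.** **1)** In Section 3 we show that a long boundary of the abstention region forces probability mass near the threshold. The feature that makes the region hard to measure therefore also stabilizes the threshold. **2)** In Section 4 we use this fact to construct an estimator whose exponent is at most $2+2/\beta$, and is strictly smaller than both exponents above whenever $D\ge2$. **3)** We prove that this exponent is optimal among all adaptive learners, for all parameter values. **4)** For $\rho_0=\rho_1$ our bounds agree up to constants. In particular, the $\log^2$ factor of adaptive multilevel Monte Carlo is unavoidable for this problem.

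## 2 Problem Setup

Let $\mathcal X=[0,1]^D$, $Y\in\{-1,1\}$ and $\eta(x)=P(Y=1\mid X=x)$. Put $s(x)=|\eta(x)-1/2|$ and $F(t)=P_X(s\le t)$. For fixed $\delta\in(0,1)$, the threshold is $\gamma=\gamma_\delta=\sup\{t\in\mathbb R:F(t)\le\delta\}$. It satisfies
$$P_X(s\le\gamma)\ge\delta,\qquad P_X(s\ge\gamma)\ge1-\delta. \tag{1}$$

The learner may draw unlabelled samples from the unknown $P_X$ for free. It may request a label at any adaptively chosen $x$, and receives an independent draw from $P_{Y|X=x}$.

**Assumptions.** Let $\mathfrak P$ be the class of distributions satisfying the following conditions, with known parameters.

- **(A.1)** *Margin.* $P_X(|s-\gamma|\le t)\le C_0t^{\rho_0}$ for all $t>0$, where $\rho_0\ge0$.
- **(A.2)** *Detectability.* $F(\gamma+t)\ge\delta+C_1t^{\rho_1}$ and $F(\gamma-t)\le\delta-C_1t^{\rho_1}$ for $0<t\le1$, where $\rho_1>0$.
- **(A.3)** *Smoothness.* $|\eta(x)-\eta(x')|\le L\|x-x'\|^\beta$, where $0<\beta\le1$.
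- **(A.4)** *Design.* $P_X$ has a density with values in $[\mu_{\min},\mu_{\max}]$, where $0<\mu_{\min}\le1\le\mu_{\max}$.

These follow Shekhar et al. (2019a), except that we state detectability on each side of $\gamma$ separately. The proof of their Lemma 1 uses it in this one-sided way.

The *label complexity* $N(\varepsilon)$ is the least $n$ such that some learner making at most $n$ requests achieves $P(|\hat\gamma-\gamma|<\varepsilon)\ge2/3$ throughout $\mathfrak P$.

We write $b=1/\beta$ and $d=D/\beta$, and $|E|$ for the volume of a set $E$. Constants in $\lesssim$ and $\asymp$ depend only on $\delta$, $D$ and the parameters above.

## 3 Smoothness Forces Mass at the Threshold

A Hölder function needs room to pass from one level to another. The following inequality of Poincaré type quantifies this. Its proof is a random segment argument, as in Buffon's needle and in surface area testing (Kothari et al., 2014).

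**Proposition 1.** *Under (A.3), for every cube $E\subset\mathcal X$ of side $h$, every $a\in\mathbb R$ and every $w>0$,*
$$\frac{|E\cap\{s\le a\}|\;|E\cap\{s\ge a+w\}|}{|E|}\le2^D\sqrt D\,h\,(L/w)^b\,|E\cap\{a<s<a+w\}|.$$

**Proposition 2.** *Assumptions (A.3) and (A.4) imply (A.2) with $\rho_1=b$ and some $C_1>0$ depending only on $\delta,D,L,\beta,\mu_{\min},\mu_{\max}$.*

Both proofs are in Appendix A. A related conflict between smoothness and margin was noted by Audibert and Tsybakov (2007). Since (A.1) and (A.2) force $\rho_0\le\rho_1$, we lose nothing by assuming from now on that
$$0\le\rho_0\le\rho_1\le b.$$

## 4 Multilevel Estimator of the Threshold

Define
$$\chi=\frac{D(\rho_1+b)}{D+1},\qquad \kappa=\max_{0\le a\le1}\Big[(2-\rho_0)a+\min\{da,\ \chi,\ 2\rho_1-\rho_0a\}\Big]. \tag{2}$$
Note that $\rho_1\le\chi\le d$. Substituting $u=\varepsilon^a$ gives
$$\varepsilon^{-\kappa}=\max_{\varepsilon\le u\le1}u^{\rho_0-2}\min\{u^{-d},\ \varepsilon^{-\chi},\ u^{\rho_0}\varepsilon^{-2\rho_1}\}. \tag{3}$$

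To interpret (3), consider the inputs with $|s-\gamma|\approx u$. They have mass up to $u^{\rho_0}$, and classifying one of them takes $u^{-2}$ labels. The minimum is the number of points inspected per unit mass. Its three terms correspond to visiting every cell, stratified sampling, and plain Monte Carlo.

The estimator repeatedly compares $\gamma$ with a candidate $t$. Fix $0<r\le1/24$ and $t$ with $|t-\gamma|\le6r$. Let
$$\mathcal U=\{r,2r,4r,\dots\}\cap(0,1],\qquad J=\#\mathcal U,\qquad\omega=r^{\rho_1},\qquad\theta=\theta_0r^{\rho_1-\rho_0},$$
where $\theta_0\le1$ is a small constant.

**Step 1: Plug-in rules evaluated on demand.** For $v\in\mathcal U$, let $\mathcal E_v$ be the coarsest dyadic grid on $\mathcal X$ whose cubes satisfy $L\cdot\mathrm{diam}^\beta\le v/2$. These grids are nested, and their cubes have volume $\gtrsim v^d$.

For $u\le v$ in $\mathcal U$, put $\theta_{u,v}=\theta(u/v)^{\rho_0+1}$. On each cube of $\mathcal E_v$ define $\hat s_{u,v}=|\hat p-1/2|$, where $\hat p$ is the fraction of positive labels among $\lceil2v^{-2}\log(2/\theta_{u,v})\rceil$ labels at its centre. These labels are requested only when the value is first needed, and the value is then stored.

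The rule $G_u:\mathcal X\to\{0,1\}$ scans $v$ from the largest scale downwards. It stops at the first $v$ with $|\hat s_{u,v}(x)-t|>v$, or at $v=u$, and returns $\mathbf 1\{\hat s_{u,v}(x)\le t\}$. It approximates $G=\mathbf 1\{s\le t\}$.

**Proposition 3.** *For every $u\in\mathcal U$ the following hold, with constants independent of $\theta_0$.*

1. *$\mathbb E\,P_X(G_u\ne G,\ |s-t|\ge u)\lesssim\theta u^{\rho_0}$, and $\mathbb E\,P_X(G_u\ne G)\lesssim u^{\rho_0}$.*
2. *Suppose $G_u$ is evaluated at random points, independent of the labels, whose expected number in any set $A$ is at most $mP_X(A)$. The expected number of labels requested is*
$$\lesssim\sum_{v\ge u}v^{\rho_0-2}\log(2/\theta_{u,v})\min\{v^{-d},m\}. \tag{4}$$

**Step 2: Measuring the abstention region.** We estimate $Q=P_X(G_r=1)$ while evaluating $G_r$ at few points. The construction has three parameters: a large constant $K$, weights $a_u>0$ with $\sum_ua_u\le1$, and a number $H\in\{r^{-\chi},\omega^{-2}\}$.

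Partition $\mathcal X$ into cubes of side $h=1/\lceil H^{1/D}\rceil$ and draw one uniform point in each, as in the stratified sampling of Haber (1966). Let $\xi(x)$ be the point drawn in the cube containing $x$. Let $u_*$ be the largest $u\in\mathcal U$ with $u^{\rho_0}\le\omega^2H$, or $u_*=r$ if there is none. Put $m_u=\lceil Ku^{\rho_0}/(a_u\omega^2)\rceil$. Writing $\hat E_m$ for an average over $m$ fresh unlabelled samples, define
$$\hat Q=\hat E_{\lceil K/\omega^2\rceil}[G_{u_*}\circ\xi]+\hat E_{\lceil KH\rceil}[G_{u_*}-G_{u_*}\circ\xi]+\sum_{u<u_*}\hat E_{m_u}[G_u-G_{2u}]. \tag{5}$$

**Proposition 4.** *If $\theta_0$ is small enough, $K$ is large enough and $2r\le|t-\gamma|\le6r$, then with probability at least $0.9$ the sign of $\hat Q-\delta$ equals that of $t-\gamma$.*

*Proof outline.* The variance of the second average in (5) is governed by the size of the boundary of $\{s\le\gamma\}$, which may be large. Proposition 1 bounds this variance in terms of $|Q-\delta|$, the quantity whose sign we want. Details are in Appendix B.2. ∎

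**Step 3: Searching for the threshold.** Start from $[0,1/2]$ and write the current interval as $[t-6r,t+6r]$. Discard its right third if $\hat Q>\delta$ in a majority of independent repetitions, and its left third otherwise. Return the midpoint once the length is below $2\varepsilon$.

Let $\Lambda_\varepsilon=\log^2(1/\varepsilon)$ if $\rho_0=\rho_1=1<d$, and $\Lambda_\varepsilon=1$ otherwise.

**Theorem 1.** *For $\varepsilon\le1/4$ we have $N(\varepsilon)\lesssim\varepsilon^{-\kappa}\log^4(1/\varepsilon)$, and this is attained with $O(\varepsilon^{-2\rho_1}\log^2(1/\varepsilon))$ unlabelled samples. If $\rho_0=\rho_1$, then $N(\varepsilon)\lesssim\varepsilon^{-\kappa}\Lambda_\varepsilon$.*

The proof is in Appendix B.3.

**Remark 1.** Repeated labels at one point are not essential. Step 1 may instead label fresh unlabelled samples that fall in the cube, and its analysis is unchanged. The label bounds therefore also hold in the pool-based model with a sufficiently large pool.

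**Lower Bound.** The exponent $\kappa$ cannot be improved, even if $P_X$ is known to be uniform.

**Theorem 2.** *Suppose $C_0$ is large enough and $C_1$ is small enough in terms of the other parameters. Then $N(\varepsilon)\gtrsim\varepsilon^{-\kappa}\Lambda_\varepsilon$ for all small $\varepsilon$.*

*Proof outline.* On a plateau just below the threshold, we raise either $g^2$ or $g^2+g$ randomly chosen cells above it. Telling these cases apart takes a constant fraction of the labels needed to inspect every cell. The cells must be wide enough for smoothness, their boundaries must carry less mass than the $g$ extra cells, and the plateau must obey the margin condition. These requirements give the three terms in (3). The factor $\Lambda_\varepsilon$ comes from using logarithmically many plateaus. See Appendix C. ∎

**Corollary 1.** *Over all distributions satisfying only (A.3) and (A.4), the label complexity is $\varepsilon^{-2-2D/(\beta(D+1))}$, up to a factor $O(\log^4(1/\varepsilon))$.*

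**Corollary 2.** *If $\rho_0=\rho_1=\rho$ and $C_0,C_1$ are as in Theorem 2, then*
$$N(\varepsilon)\asymp\begin{cases}\varepsilon^{-2}&\text{if }\rho<1\text{ or }\rho=d=1,\\ \varepsilon^{-2}\log^2(1/\varepsilon)&\text{if }\rho=1<d,\\ \varepsilon^{-2\rho(2+d-\rho)/(d+\rho)}&\text{if }\rho>1.\end{cases}$$

Both follow by evaluating (2), which is done in Appendix B.4.

**Remark 2.** For Lipschitz $\eta$, Corollary 1 gives error $\tilde O(n^{-(D+1)/(4D+2)})$ from $n$ labels. This is faster than $n^{-1/4}$ in every dimension, whereas the plug-in guarantee is $\tilde O(n^{-1/(D+2)})$. In general, the third term of the minimum in (2) gives $\kappa\le2+2/\beta$. For $D\ge2$ we have $\chi<d$, and the first two terms give $\kappa<2+d-\rho_0$.

**Remark 3.** The parametric rate in Corollary 2 depends on choosing the inputs. For $\rho\le1$, the same construction shows that $\Omega(\varepsilon^{-2-\rho})$ i.i.d. labelled samples are needed (Appendix C.3). We do not claim that this passive bound is tight. We also leave open the exact logarithmic factor when $\rho_0<\rho_1$.

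## A Deferred Proofs from Section 3

### A.1 Proof of Proposition 1

Let $U,U'$ be independent and uniform on $E$, and put $B=E\cap\{a<s<a+w\}$. Suppose $s(U)\le a$ and $s(U')\ge a+w$. The segment $[U,U']$ then contains an open subsegment in $B$ at whose ends $s$ equals $a$ and $a+w$. By (A.3), its length is at least $(w/L)^b$. On this event,
$$\int_0^1\mathbf 1\{(1-\tau)U+\tau U'\in B\}\,d\tau\ge\frac{(w/L)^b}{\sqrt D\,h}.$$
For each $\tau$, the point $(1-\tau)U+\tau U'$ has density at most $2^D/|E|$, as one sees by conditioning on the point with the smaller coefficient. Taking expectations proves the claim. ∎

### A.2 Proof of Proposition 2

Let $S=F(\gamma+t)-\delta$. By (1), we have $P_X(s\le\gamma)\ge\delta$, $P_X(s\ge\gamma+t)\ge1-\delta-S$ and $P_X(\gamma<s<\gamma+t)\le S$. Proposition 1 with $E=\mathcal X$, together with (A.4), gives $\delta(1-\delta-S)\lesssim t^{-b}S$. Hence $S\gtrsim t^b$ for $t\le1$.

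For $S=\delta-F(\gamma-t)$, the same argument gives $(\delta-S)(1-\delta)\lesssim t^{-b}S$, and again $S\gtrsim t^b$. ∎

## B Details from Section 4

We regard all labels of Step 1 as drawn in advance, and count only those that are read.

### B.1 Proof of Proposition 3

For $v\ge r$, (A.1) gives $P_X(|s-t|\le v)\le C_0(7v)^{\rho_0}$. Summing over the shells $iv\le|s-t|<(i+1)v$ yields
$$\int2^{-(s-t)^2/(16v^2)}\,dP_X\lesssim v^{\rho_0}. \tag{6}$$
On a cube of $\mathcal E_v$ the function $\eta$ varies by at most $v/2$. For $y\ge v$, Hoeffding's inequality therefore gives
$$P\big(|\hat s_{u,v}(x)-s(x)|\ge y\big)\le2(\theta_{u,v}/2)^{y^2/v^2}\le2\theta_{u,v}\,2^{-y^2/v^2}. \tag{7}$$

**Part 1.** Suppose that $|s(x)-t|\ge u$, that $G_u(x)\ne G(x)$, and that the scan stops at $v$. Then $\hat s_{u,v}(x)$ and $s(x)$ lie on opposite sides of $t$. Moreover, either $|\hat s_{u,v}(x)-t|>v$ or $v=u$. In both cases $|\hat s_{u,v}(x)-s(x)|\ge\max\{v,|s(x)-t|\}$. By (6) and (7), the expected mass of such $x$ is
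$$\lesssim\sum_{v\ge u}\theta(u/v)^{\rho_0+1}v^{\rho_0}\lesssim\theta u^{\rho_0}.$$
Adding $P_X(|s-t|<u)$ gives the second bound.

**Part 2.** Scale $v$ is consulted only on $W_v=\{|\hat s_{u,2v}-t|\le2v\}$, where $W_v=\mathcal X$ for the largest scale. If $|s(x)-t|\ge4v$, then $x\in W_v$ requires an error of at least $|s(x)-t|/2$ at scale $2v$. So (6) and (7) give $\mathbb E\,P_X(W_v)\lesssim v^{\rho_0}$.

The set $W_v$ is a union of cubes of $\mathcal E_v$. In expectation it contains $\lesssim v^{\rho_0-d}$ cubes, by (A.4), and $\lesssim mv^{\rho_0}$ evaluation points. Each of these numbers bounds the expected number of cubes read. Multiplying by the number of labels per cube gives (4). ∎

### B.2 Proof of Proposition 4

Define two functions of the labels:
$$Z=P_X(G_r\ne G,\ |s-t|\ge r),\qquad T=\frac{P_X(G_{u_*}\ne G_r)}H+\sum_{u<u_*}\frac{a_u\omega^2}{u^{\rho_0}}P_X(G_u\ne G_{2u}).$$
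Proposition 3 gives $\mathbb EZ\lesssim\theta_0\omega$. It also gives $\mathbb ET\lesssim\omega^2$, because the first term of $T$ vanishes if $u_*=r$, and otherwise $u_*^{\rho_0}\le\omega^2H$. For small $\theta_0$, Markov's inequality shows that with probability at least $0.95$,
$$Z\le C_1\omega/2\qquad\text{and}\qquad T\lesssim\omega^2.$$
We condition on labels with these properties.

For every $\xi$, the expectation of (5) telescopes to $Q$. Averaged over $\xi$, the point $\xi(X)$ has density at most $\mu_{\max}$, so its law is $\lesssim P_X$. Replacing $G_{u_*}$ by $G_r$ in the variance bound for the second average, we obtain
$$K\operatorname{Var}\hat Q\lesssim\omega^2+T+p/H,\qquad p:=P\big(G_r(X)\ne G_r(\xi(X))\big). \tag{8}$$

Suppose $\gamma\le t-2r$. Put $S=Q-\delta$, $A=\{s\le\gamma\}$ and $A'=\{s\le\gamma+r\}$. On $A'$ we have $G=1$ and $|s-t|\ge r$, so $Q\ge P_X(A')-Z$. By (A.2),
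$$S\ge C_1\omega/2\ge Z.$$
Using $P_X(A)\ge\delta$, we also get
$$P_X(A'\setminus A)\le S+Z\le2S,\qquad P_X(G_r\ne\mathbf 1_A)\le Q-P_X(A)+2Z\le3S.$$

If $G_r(X)\ne G_r(\xi(X))$, there are two possibilities.

- One of the two points lies in $(A'\setminus A)\cup\{G_r\ne\mathbf 1_A\}$. This has probability $\lesssim S$.
- One lies in $A$ and the other outside $A'$. Summing Proposition 1 over the cubes of side $h$ and using (A.4), this has probability $\lesssim hr^{-b}P_X(A'\setminus A)\lesssim hr^{-b}S$.

If $H=r^{-\chi}$, then $1/H\le\omega$ and $hr^{-b}/H\le H^{-(D+1)/D}r^{-b}=\omega$, so $p/H\lesssim\omega S$. If $H=\omega^{-2}$, then $p/H\le\omega^2$. In both cases (8) gives $\operatorname{Var}\hat Q\lesssim S^2/K$. For large $K$, Chebyshev's inequality yields $\hat Q>\delta$ with conditional probability at least $0.95$.

If $\gamma\ge t+2r$, apply the same argument to $1-G_r$, with $S=\delta-Q$, $A=\{s\ge\gamma\}$ and $A'=\{s\ge\gamma-r\}$. ∎

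### B.3 Proof of Theorem 1

We first bound the expected cost of computing $\hat Q$ once. The function $G_{u_*}\circ\xi$ needs $G_{u_*}$ only at the $O(H)$ stratified points.

**General exponents.** Take $H=\min\{r^{-\chi},\omega^{-2}\}$ and $a_u=1/J$. Either $u_*>1/2$ or $(2u_*)^{\rho_0}>\omega^2H$, and in both cases $H\lesssim u_*^{\rho_0}\omega^{-2}$. For $u<u_*$ we have $u^{\rho_0}\omega^{-2}\le H$. So (4) applies to each $G_u$, $u\le u_*$, with
$$m\lesssim J\min\{r^{-\chi},u^{\rho_0}\omega^{-2}\}.$$
Also $\log(2/\theta_{u,v})\lesssim J$. By (3), each of the at most $J^2$ pairs $u\le v$ contributes $\lesssim J^2r^{-\kappa}$. The total is $\lesssim J^4r^{-\kappa}$ labels, and (5) uses $\lesssim J^2\omega^{-2}$ unlabelled samples.

**Equal exponents $\rho_0=\rho_1=\rho$.** Now $\theta$ is a constant. Take $H=\omega^{-2}$, so that $u_*$ is the largest scale and $G_{u_*}$ costs $O(1)$ labels. The weights below satisfy $a_u\asymp a_{2u}$, so every other $G_u$ is evaluated at $\lesssim m_u$ points.

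Let $\lambda\in[0,1]$ satisfy $\rho-2-\lambda d<0$. Using $\min\{v^{-d},m\}\le v^{-\lambda d}m^{1-\lambda}$ in (4), the cost of $G_u$ is
$$c_u\lesssim u^{\rho-2-\lambda d}\,m_u^{1-\lambda}.$$
The values of $\kappa$ used below are computed in Appendix B.4.

- If $\rho<1$, take $\lambda=0$ and $a_u\asymp(r/u)^{1-\rho}$. Then $c_u\lesssim r^{-2}(r/u)^{1-\rho}$, and the sum is $O(r^{-2})$.
- If $\rho=1<d$, take $\lambda=0$ and $a_u=1/J$. Then $c_u\lesssim Jr^{-2}$, and the sum is $O(J^2r^{-2})$.
- If $\rho=d=1$, take $\lambda=1$ and $a_u=1/J$. Then $c_u\lesssim u^{-2}$, and the sum is $O(r^{-2})$.
- If $\rho>1$, put $w=r^{2\rho/(d+\rho)}$, so that $w^\rho\omega^{-2}=w^{-d}$ and $w^{\rho-2-d}=r^{-\kappa}$. Take $a_u\asymp\min\{u/w,w/u\}^\sigma$ with $\sigma>0$ small. For $u\ge w$, the choice $\lambda=1$ gives $c_u\lesssim r^{-\kappa}(w/u)^{2+d-\rho}$. For $u<w$ we have $m_u\asymp w^{-d}(u/w)^{\rho-\sigma}$, so
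$$c_u\lesssim r^{-\kappa}(u/w)^{\rho-2-\lambda d+(1-\lambda)(\rho-\sigma)}.$$
This exponent is positive if we take $\lambda=0$ when $\rho<2$, and $\lambda$ slightly above $(\rho-2)/d<1$ when $\rho\ge2$. The sum is $O(r^{-\kappa})$.

**The search.** Stop any computation of $\hat Q$ that would exceed $20$ times the bound on its expected cost, and answer arbitrarily. Under the hypothesis of Proposition 4, the answer is still correct with probability at least $0.85$. If $|t-\gamma|<2r$, either answer keeps $\gamma$ in the interval.

Suppose there are $I$ rounds. In round $i$, use $O(I-i+1)$ repetitions, enough for the majority to err with probability at most $2^{-(I-i)}/6$. The total failure probability is at most $1/3$. The values of $r$ decrease geometrically to order $\varepsilon$, so both sample counts are within a constant factor of those of the last round. ∎

### B.4 Evaluation of the Exponent

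The objective in (2) is concave and piecewise linear, with possible slopes $2+d-\rho_0>0$, $2-\rho_0$ and $2-2\rho_0$. For $\rho_0\le1$ it is nondecreasing, so
$$\kappa=2-\rho_0+\min\{\chi,\ 2\rho_1-\rho_0\}.$$
This equals $2$ when $\rho_0=\rho_1$.

For $\rho_0=0$ and $\rho_1=b$ it equals $2+2Db/(D+1)$. With $C_0\ge1$ and $C_1$ small, Proposition 2 shows that $\mathfrak P$ is then the whole class defined by (A.3) and (A.4). This proves Corollary 1.

For $\rho_0=\rho_1=\rho>1$, the first and third terms of the minimum meet at $a=2\rho/(d+\rho)\le1$. There the inequality $\chi\ge da$ reduces to $(b-\rho)(d-\rho)\ge0$, which holds. Hence $\kappa=a(2+d-\rho)$, and Corollary 2 follows. ∎

## C Proof of Theorem 2

We take $P_X$ uniform, so unlabelled samples are only a source of randomness.

### C.1 A Counting Problem

Consider $q$ groups of disjoint cells. Group $j$ has $M_j\ge8g_j^2$ cells, where $g_j\ge1$ is an integer, and we put $k_j=g_j^2$. Each cell is *on* or *off*. Outside the cells $\eta$ is known. Inside a cell it equals one of two known functions, according to the state of that cell. These two functions take values in $[1/8,7/8]$, and differ by at most $4u_j$ in group $j$.

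Under $\mathsf H_-$, a uniformly random set of $k_j$ cells is on in group $j$, independently across groups. Under $\mathsf H_+$ the number is $k_j+g_j$. This is a sparse, multi-group relative of noisy gap majority, studied by Ben-David and Blais (2020). We give a direct proof of the bound we need.

**Lemma 1.** *Suppose a learner with a bounded number of requests identifies the hypothesis with probability at least $2/3$ under both $\mathsf H_-$ and $\mathsf H_+$. If $n_j$ is its number of requests in group $j$, then*
$$\zeta:=\sum_j\frac{u_j^2\,\mathbb E_-n_j}{M_j}\gtrsim1.$$

*Proof.* Let $w_c$ be the likelihood ratio, on versus off, of the labels seen in cell $c$. As soon as $|\log w_c|>1$, we reveal the state of $c$ and freeze $w_c$. One label changes $w_c$ by a factor of at most $7$, so $w_c\in[1/20,20]$ throughout. We abort if, in some group, more than $M_j/4$ cells or at least $k_j/2$ on-cells have been revealed.

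*Number of reveals.* Given the states, a label in group $j$ changes $\log w_c$ by an amount of size $O(u_j)$ and mean $O(u_j^2)$. While $|\log w_c|\le1$, the expected increase of $(\log w_c)^2$ is therefore $O(u_j^2)$. Every revealed cell has $(\log w_c)^2>1$. So the expected number of reveals in group $j$ under $\mathsf H_-$ is $\lesssim u_j^2\,\mathbb E_-n_j$.

*Posterior probabilities.* Consider any time before an abort. Fix a group and drop its index. It has $M'\ge3M/4$ hidden cells. The number $l$ of hidden on-cells is $k'$ under $\mathsf H_-$ and $k'+g$ under $\mathsf H_+$, where $k/2<k'\le k$. In particular $1\le l\le M/4$. The posterior gives each $l$-set of hidden cells a probability proportional to the product of its weights.

Fix a hidden cell $c$, and let $e_i$ be the elementary symmetric polynomials in the other hidden weights. Let $\pi_{c'}(i)$ be the probability that $c'$ belongs to an $i$-set of those other cells, drawn with probability proportional to the product of its weights. Then
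$$R_i:=\frac{(i+1)e_{i+1}}{e_i}=\sum_{c'\ne c}w_{c'}\big(1-\pi_{c'}(i)\big),$$
and the posterior odds that $c$ is on are
$$w_ce_{l-1}/e_l=w_c\,l/R_{l-1}.$$

The sum shows that $R_i\asymp M'-1-i\asymp M$ for $0\le i<M/4$. The odds of $\pi_{c'}(i)$ are also a weight times a ratio of consecutive elementary symmetric polynomials, so they increase with $i$ by Newton's inequalities. The increments $\pi_{c'}(i)-\pi_{c'}(i-1)$ are thus nonnegative, and they sum to one. Hence $0\le R_{i-1}-R_i\le20$.

It follows that the odds under both hypotheses are $\asymp k/M$, and that their ratio is $1+O(g/k)$. The posterior probabilities $p_\pm$ that $c$ is on therefore satisfy
$$p_\pm\asymp k/M,\qquad1-p_\pm\asymp1,\qquad|p_+-p_-|\lesssim g/M.$$

*Divergence.* We bound each conditional Kullback–Leibler divergence by the $\chi^2$ divergence. A reveal contributes $\lesssim g^2/(kM)=1/M$. A label in a hidden cell contributes $\lesssim u^2g^2/M^2\le u^2/M$. Other labels contribute nothing. By the chain rule, the transcripts stopped at an abort have divergence $\lesssim\zeta$.

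Under $\mathsf H_-$, each reveal shows an on-cell with conditional probability $\lesssim k_j/M_j$. Markov's inequality, applied to both abort conditions, bounds the probability of an abort by $O(\zeta)$. Pinsker's inequality now gives $1/3\lesssim\sqrt\zeta+\zeta$. ∎

### C.2 Embedding the Counting Problem

Put $c_*=\min\{\delta,1-\delta\}/8$.

**Lemma 2.** *There is a constant $R\ge1$ with the following property. For each small $\varepsilon$, let $u_1,\dots,u_q$ be scales with $u_1\ge\varepsilon$, $u_{j+1}=2u_j$, and $u_q\to0$ as $\varepsilon\to0$. Let $h_j>0$, let $g_j\ge1$ be integers, and let $M_j\ge8g_j^2$ be $D$-th powers of integers. Assume that*

- *(a) $\sum_ju_j^b/h_j\le1/R$, and $g_j\varepsilon^b\le h_j/R$ for all $j$;*
- *(b) $M_jh_j^D\lesssim u_j^{\rho_0}$ for all $j$, and $\sum_jM_j^{1/D}h_j\le c_*$;*
- *(c) $R\varepsilon^{\rho_1}\le\sum_jg_jh_j^D\lesssim\varepsilon^{\rho_1}$.*

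*Then, for large $C_0$, small $C_1$ and small $\varepsilon$, we have $N(\varepsilon)\gtrsim\min_jM_j/u_j^2$.*

*Proof.* We construct $\eta=3/4+y(x)$ with $|y|\le y_0\le1/8$, so that $s=1/4+y$. We will arrange that $\gamma=1/4\pm\varepsilon$ under $\mathsf H_\pm$.

*A change of scale.* Let $\varphi(y)=\big||y|-\varepsilon\big|$. For $p,t>0$,
$$\int_{\{\varphi\le t\}}\varphi^{p-1}\le4t^p/p. \tag{9}$$
Now let $I$ be an interval of length $t$. If $p\ge1$, then $\varphi\ge t/8$ on at least half of $I$. If $p<1$ and $I$ has an endpoint at $\pm\varepsilon$, then $\varphi\le t$ on $I$. In both cases,
$$\int_I\varphi^{p-1}\gtrsim t^p. \tag{10}$$

Put $V(y)=A\int_0^y\varphi^{b-1}$. By (10), for a large constant $A$ the inverse $V^{-1}$ is Hölder with parameters $(L,\beta)$. So (A.3) holds whenever $\Phi:=V\circ y$ is $1$-Lipschitz. Let $z_0=V(y_0)$ and $z_j=V(2u_j)\le A(2u_j)^b$ for $j\ge1$. For large $R$, (a) gives $z_j\le h_j/8$.

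*Plateaus and cells.* Place cubes $B_1,\dots,B_q$, of sides $M_j^{1/D}h_j$, in this order along the first coordinate axis. Start at the origin and leave a gap $z_j$ before $B_j$. Divide $B_j$ into $M_j$ cells of side $h_j$. On $\{x_1\le\delta/2\}$, start from
$$\Phi(x)=\max\Big\{-z_0,\ \max_j\big(-z_j-\operatorname{dist}_\infty(x,B_j)\big)\Big\}.$$
Once $2u_q\le y_0$, this equals $-z_j$ on $B_j$. On each on-cell $E\subset B_j$, add $\min\{\operatorname{dist}_\infty(x,\partial E),2z_j\}$. Thus $y=-2u_j$ on off-cells, and $y$ rises to $2u_j$ inside on-cells.

In one on-cell of group $j$, let $v_j$ be the volume of $\{y>\varepsilon\}$ and $\tau_j$ that of $\{-\varepsilon<y\le\varepsilon\}$. Then
$$2^{-D}h_j^D\le v_j\le h_j^D,\qquad\tau_j\le4DA\,h_j^{D-1}\varepsilon^b.$$
For large $R$, (a) gives $k_j\tau_j\le g_jv_j/2$. Define $A'$ by
$$A'\int_{-\varepsilon}^{\varepsilon}\varphi^{\rho_1-1}=\sum_j(g_jv_j-k_j\tau_j). \tag{11}$$
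The integral equals $2\varepsilon^{\rho_1}/\rho_1$. By (c), we have $A\le A'\lesssim1$ for large $R$.

*The ramp.* On $\{x_1>\delta/2\}$, let $y$ depend only on $x_1$. It increases from $-y_0$ to $y_0$ according to $dx_1=A'\varphi(y)^{\rho_1-1}\,dy$, and is constant on either side. Position the ramp so that $y=\varepsilon$ at
$$x_1=\delta+\sum_j(k_j+g_j)v_j\in[\delta,\delta+c_*].$$
Choose the constant $y_0$ so small that $z_0$ and the length of the ramp are at most $c_*$. The ramp then lies in $\{\delta/2<x_1<1\}$, and the previous part of the construction equals $-z_0$ for $3c_*\le x_1\le\delta/2$.

Since $\varphi\le1$ on the ramp and $\rho_1\le b$, we have $A\varphi^{b-1}\le A'\varphi^{\rho_1-1}$. So $\Phi$ is $1$-Lipschitz on the ramp, and hence on $\mathcal X$.

*Threshold and detectability.* Under $\mathsf H_+$, the position of the ramp gives $|\{y>\varepsilon\}|=1-\delta$. Under $\mathsf H_-$, equation (11) gives $|\{y>-\varepsilon\}|=1-\delta$. For $t\le y_0/2$, (10) shows that the ramp puts mass $\gtrsim t^{\rho_1}$ within distance $t$ on each side of both levels $\pm\varepsilon$. Therefore $\gamma=1/4\pm\varepsilon$ under $\mathsf H_\pm$, and (A.2) holds for small $C_1$. Larger $t$ are covered by monotonicity.

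*Margin.* We may assume $\rho_0>0$ and $t\le y_0/2$, and it suffices to bound the volume of $\{\varphi(y)\le t\}$. This set has three parts.

- The ramp contributes $\lesssim t^{\rho_1}\le t^{\rho_0}$, by (9).
- In a cube $B_j$ with $u_j>t$, only the sloping layers of on-cells contribute. By (9) and (b), their contribution is
$$\lesssim M_jh_j^{D-1}t^b\lesssim\frac{u_j^b}{h_j}\,u_j^{\rho_0}(t/u_j)^b\le\frac{u_j^b}{h_j}\,t^{\rho_0}.$$
By (a), these sum to $O(t^{\rho_0})$.
- Outside all the $B_j$ and the ramp, $\varphi(y)\le t$ forces $z_j+\operatorname{dist}_\infty(x,B_j)\le V(\varepsilon+t)$ for some $j$, and hence $\varepsilon\le u_j\le t$. So every remaining point is within $V(2t)\lesssim t^b$ of some $B_j$ with $u_j\le t$. By (b) and the geometric growth of the $u_j$, these points lie in one cube of side $O(t^{\rho_0/D})$.

Thus (A.1) holds for large $C_0$. An estimate with $|\hat\gamma-\gamma|<\varepsilon$ identifies the hypothesis. Lemma 1 then gives $N(\varepsilon)\max_ju_j^2/M_j\gtrsim1$. ∎

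### C.3 Choice of Parameters

**The exponent $\kappa$.** Let $a$ attain the maximum in (2). If $da$ were strictly the smallest of the three terms, then $a<1$, because $d\ge\chi$, and increasing $a$ would increase the objective. Hence
$$da\ge\min\{\chi,\,2\rho_1-\rho_0a\}\ge\rho_1>0.$$

Take $q=1$, $u=\varepsilon^a$ and $\omega=\varepsilon^{\rho_1}$. For a small constant $c\le1$, put
$$\nu=c\min\{u^{-d},\ \varepsilon^{-\chi},\ u^{\rho_0}\omega^{-2}\}\ge c/\omega,\qquad h=2R\nu^{-1/D},\qquad g=\lceil\omega\nu\rceil.$$
Let $M$ be the least $D$-th power that is at least $8g^2+cu^{\rho_0}\nu$. We check the hypotheses of Lemma 2.

- (a) The bound $\nu\le u^{-d}$ gives $\varepsilon^b\le u^b\le\nu^{-1/D}$. The bound $\nu\le\varepsilon^{-\chi}$ gives $\omega\nu\varepsilon^b\le\nu^{-1/D}$. So both $u^b$ and $g\varepsilon^b$ are at most $h/R$.
- (b) The bound $\nu\le cu^{\rho_0}\omega^{-2}$ gives $Mh^D\le(4R)^D(17cu^{\rho_0}+16\omega/c)$. This is $O(u^{\rho_0})$. It is at most $c_*^D$ if first $c$ and then $\varepsilon$ are taken small.
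- (c) We have $(2R)^D\omega\le gh^D\le(2R)^D(1+1/c)\omega$.

By Lemma 2 and (3), $N(\varepsilon)\gtrsim M/u^2\ge c^2\varepsilon^{-\kappa}$.

For Remark 3, let $\rho_0=\rho_1=\rho\le1$ and take $a=1$. With $n$ i.i.d. labelled samples, $\mathbb E_-n_1=nMh^D$. Lemma 1 then gives $n\gtrsim u^{-2}h^{-D}\asymp\varepsilon^{-2-\rho}$.

**The logarithmic factor.** Let $\rho_0=\rho_1=1<d$, and fix $a_0$ with $2/(1+d)<a_0<1$. Use all scales $u_j=2^{j-1}\varepsilon\le\varepsilon^{a_0}$, so that $q\asymp\log(1/\varepsilon)$. Put
$$g_j=\frac{qu_j}{\varepsilon},\qquad h_j^D=\frac{R\varepsilon}{qg_j},$$
and let $M_j$ be the least $D$-th power that is at least $8g_j^2$.

Then $\sum_jg_jh_j^D=R\varepsilon$, which is (c). Next, $M_jh_j^D\lesssim u_j$, and the sum of the sides is $O(u_q^{1/D})\to0$, which gives (b). Finally,
$$(u_j^b/h_j)^D\le q^2\varepsilon^{a_0(1+d)-2},\qquad g_j\varepsilon^b/h_j\le q\,u_j^b/h_j.$$
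The power of $\varepsilon$ is positive, so (a) holds for small $\varepsilon$. Lemma 2 yields
$$N(\varepsilon)\gtrsim\min_j\frac{M_j}{u_j^2}\ge\frac{8q^2}{\varepsilon^2}\asymp\varepsilon^{-2}\log^2(1/\varepsilon).\qquad∎$$
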